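# Convergence of the DFP algorithm with prescribed line search tolerances: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the DFP method for twice continuously differentiable, uniformly convex functions of $n\ge2$ variables. Every step decreases the objective function, and the $k$th line search reduces the modulus of the directional derivative to at most $\sigma_k$ times its initial value, where $1>\sigma_1\ge\sigma_2\ge\cdots>0$ are prescribed. We prove that convergence to the minimizer is guaranteed if and only if
$$\sum_{k}\frac{\log k}{k(\sigma_1^2+\cdots+\sigma_k^2)}=\infty .$$
Thus tolerances of order $\sqrt{\log k/k}$ are sufficient, while tolerances of order $k^{-a}$ with $0\le a<1/2$ are not. Whenever the series is finite, we construct such a function and an admissible run that converges to a point where the gradient is nonzero.

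**Keywords:** DFP algorithm, global convergence, line search tolerance, uniform convexity.

## 1 DFP algorithm and line search errors

We consider the problem
$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$
and the variable metric method of Davidon [2] and Fletcher and Powell [3], without restarts, scaling or other safeguards.

**Algorithm 1.1** (*DFP algorithm*).

Step 0. Choose $x_1$ and a symmetric positive definite matrix $B_1$. Let $k:=1$.

Step 1. Let $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. Stop if $g_k=0$; otherwise let $d_k=-H_kg_k$.

Step 2. Choose $\alpha_k>0$ with $f(x_k+\alpha_kd_k)<f(x_k)$. Let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-g_k$.

Step 3. Let
$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.2}$$

Step 4. Increase $k$ by one and return to Step 1.

The inverse form of (1.2) is
$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}.\tag{1.3}$$

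We write $\|\cdot\|$ for the Euclidean and spectral norms. The moduli of the slopes before and after the $k$th line search are
$$t_k=\frac{|g_k^Td_k|}{\|d_k\|},\qquad e_k=\frac{|g_{k+1}^Td_k|}{\|d_k\|}.\tag{1.4}$$
For convex $f$, the search is exact when $e_k=0$. We are interested in the stopping rule
$$e_k\le\sigma_kt_k,\qquad 1>\sigma_1\ge\sigma_2\ge\cdots>0,\tag{1.5}$$
where the tolerances are fixed in advance. When $\sigma_k$ is constant, the strong Wolfe conditions consist of (1.5) and
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k.\tag{1.6}$$

For uniformly convex functions, Powell [7] proved that the DFP method converges if all line searches are exact. Wolfe searches are enough for the BFGS method [8] and for the other members of the convex Broyden class apart from DFP [1]. For DFP with Wolfe searches, Yuan [11] proved convergence under additional hypotheses on the run, for example that $\|g_k\|$ is eventually nonincreasing or that $\sum\|s_k\|<\infty$. Other sufficient conditions, on the line search or on the computed quantities, are due to Lenard [5], Xu [10] and Pu [9].

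Recently Liu, Wang, Wen, Yuan and Zhang [6] showed that no constant tolerance is sufficient. In their examples the Hessian is Hölder continuous and the iterates accumulate on a circle. They also proved convergence with Wolfe searches when $n=2$ and the Hessian is locally Lipschitz.

These results leave open where, between exact searches and constant tolerances, convergence is lost. We locate the boundary for the class of uniformly convex $C^2$ functions considered in ref. [11]. In every dimension $n\ge2$, rule (1.5) guarantees convergence on this class if and only if
$$\sum_{k=1}^\infty\frac{\log k}{kS_k}=\infty,\qquad S_k=\sum_{i=1}^k\sigma_i^2 .\tag{1.7}$$
Sufficiency is proved in Section 2. It requires no bound on the step lengths and no monotonicity of $\|g_k\|$ or $g_k^TH_kg_k$. Necessity is proved in Section 3 by runs that converge to a nonstationary point. These runs also show that Yuan's hypothesis $\sum\|s_k\|<\infty$ cannot be weakened to convergence of the iterates.

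For the positive results we need only the following.

**Assumption 1.1.** *The function $f$ is continuously differentiable, $\nabla f$ is Lipschitz continuous on $\Omega=\{x:f(x)\le f(x_1)\}$, and for some $c_3>0$*
$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge c_3\|x-z\|^2\qquad\text{for all }x,z\in\mathbb R^n.\tag{1.8}$$

Every uniformly convex $C^2$ function satisfies this assumption, which is in force until the end of Section 2. The set $\Omega$ is compact and convex, and $f$ has a unique minimizer $x^*$.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Sections 1 and 2 the constants depend only on $n,f,x_1,B_1$ and a level $\bar f$ introduced below. In particular,
$$s_k^Ty_k\asymp\|s_k\|^2\asymp\|y_k\|^2.\tag{1.9}$$
Define
$$q_k=g_k^TH_kg_k,\qquad \mu_k=\frac1{q_k},\qquad h_k=\frac{y_k^TH_ky_k}{s_k^Ty_k},\qquad\Delta_k=f(x_k)-f(x_{k+1}).$$
Clearly $\sum\Delta_k<\infty$. The last two estimates below are adapted from Lemmas 2.1 and 2.2 of ref. [11].

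**Lemma 1.1.** *Every run of Algorithm 1.1 satisfies*
$$t_k^2\lesssim\Delta_k+e_k^2,\tag{1.10}$$
$$\sum_{i=1}^kh_i\lesssim k,\tag{1.11}$$
*and, if $g_{k+1}\ne0$,*
$$\frac{c_3}{h_kt_k^2}\le\mu_{k+1}-\mu_k+\frac{\mu_k^2e_k^2}{c_3}.\tag{1.12}$$

**Proof.** If $z$ minimizes $f$ on the $k$th search line, then $t_k^2\lesssim f(x_k)-f(z)$ and $f(x_{k+1})-f(z)\lesssim e_k^2$. This gives (1.10).

By the Cauchy–Schwarz inequality and (1.9),
$$\frac{\|H_ky_k\|^2}{y_k^TH_ky_k}\ge\frac{y_k^TH_ky_k}{\|y_k\|^2}\gtrsim h_k .$$
Taking traces in (1.3) and summing gives (1.11).

The first two terms of (1.3) form a matrix that annihilates $y_k$. Hence
$$q_{k+1}=q_k-\frac{(d_k^Ty_k)^2}{y_k^TH_ky_k}+\frac{(g_{k+1}^Ts_k)^2}{s_k^Ty_k}\le q_k-\frac{c_3\|d_k\|^2}{h_k}+\frac{e_k^2}{c_3}.$$
Multiply by $\mu_k^2$, and use $\|d_k\|=q_k/t_k$ and $\mu_k^2(q_k-q_{k+1})\le\mu_{k+1}-\mu_k$. The result is (1.12). ∎

## 2 Convergence analyses

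The matrix $A_k=B_k-\mu_kg_kg_k^T$ is positive semidefinite, and $A_kd_k=0$. Substitution in (1.2) gives
$$A_{k+1}-A_k=(\mu_k-\mu_{k+1})g_{k+1}g_{k+1}^T+E_k,\tag{2.1}$$
where
$$E_k=\mu_k(g_{k+1}\eta_k^T+\eta_kg_{k+1}^T+\eta_k\eta_k^T)+\frac{y_ky_k^T}{s_k^Ty_k},\qquad\eta_k=-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\,y_k .\tag{2.2}$$
Note that $\|\eta_k\|\lesssim e_k$.

With exact searches $\mu_k$ increases, and taking the trace of (2.1) is essentially Powell's argument [7]. With inexact searches both $\mu_k$ and $\|g_k\|$ can oscillate, and the sum of $(\mu_k-\mu_{k+1})\|g_{k+1}\|^2$ is no longer under control. We shall replace the trace by a function $V$ that gives the matrix $gg^T$ weight one at every point. The first term of (2.1) will then telescope.

Fix $\bar f$ with $f(x^*)<\bar f<f(x_1)$, and let
$$\Omega_0=\{x:\bar f\le f(x)\le f(x_1)\},\qquad\gamma=\min_{\Omega_0}\|\nabla f\|>0 .$$
A *state of order $j$*, $1\le j\le n$, is a triple $(x,L,A)$ such that:

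- $L$ is a subspace of dimension $j$;
- $A$ is symmetric positive semidefinite and $AL=0$;
- $x\in\Omega_0$, and $x$ is not the minimizer $z$ of $f$ on $x+L$.

For a state, let $P$ be the orthogonal projector onto $L^\perp$, and put
$$g=\nabla f(x),\qquad p=\nabla f(z)\in L^\perp,\qquad D=f(x)-f(z),\qquad\theta=\sqrt D.$$
We have $c_3\|x-z\|^2\le(g-p)^T(x-z)\le\|(I-P)g\|\,\|x-z\|$ and $(I-P)g=(I-P)(g-p)$. Therefore
$$\theta\asymp\|x-z\|\asymp\|g-p\|\asymp\|(I-P)g\|\lesssim1.\tag{2.3}$$

If $j<n$, define for $r>0$
$$M(r)=pp^T+rP,\qquad m(r)=\max\{a\ge0:A\succeq aM(r)\}.$$
The function $m(r)$ is nonincreasing and $r\,m(r)$ is nondecreasing. We abbreviate $M=M(D)$ and $m=m(D)$, and set
$$A^\flat=A-mM.$$
Because $M$ vanishes on $L$ and is positive definite on $L^\perp$, the matrix $A^\flat\succeq0$ vanishes on a subspace $L^\flat\supset L$ of dimension $j+1$. We select $L^\flat$ by a fixed rule depending only on $L$ and $A^\flat$. Then $(x,L^\flat,A^\flat)$ is a state of order $j+1$, and its value of $\theta$ is at least that of $(x,L,A)$.

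Symmetric perturbations at the point $x$ will be measured by the norms
$$|E|_\rho=\inf\{\|\eta\|+\|R\|/\rho:\ E=g\eta^T+\eta g^T+R\},\qquad\rho>0 .$$
These are nonincreasing in $\rho$. Taking $\eta=g-p$ and using (2.3), we find
$$|gg^T-pp^T|_\rho+|gg^T-M|_\rho\lesssim\theta\qquad(\rho\ge\theta).\tag{2.4}$$

The first lemma shows that the passage from $A$ to $A^\flat$ is stable, however ill-conditioned $A$ may be. Primes refer to a second state.

**Lemma 2.1.** *Let $(x,L,A)$ and $(x,L',A')$ be states of the same order $j<n$. Suppose that*
$$A'-A=\nu gg^T+E,\qquad\rho=\max(\theta,\theta'),\qquad\beta=|E|_\rho .\tag{2.5}$$
*Then*
$$A'^\flat-A^\flat=(\nu-m'+m)gg^T+E^\flat\quad\text{with}\quad|E^\flat|_\rho\lesssim\beta,\tag{2.6}$$
*and*
$$|\theta'm'(\lambda^2D')-\theta m(\lambda^2D)|\lesssim\beta/\lambda^4\qquad(0<\lambda\le1).\tag{2.7}$$

**Proof.** The identity in (2.6) holds with
$$E^\flat=E+m'(gg^T-M')-m(gg^T-M).\tag{2.8}$$
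By symmetry we may assume that $\theta\le\theta'=\rho$. Introduce the inner product norm
$$[u]=\big((g^Tu)^2+\rho^2\|u\|^2\big)^{1/2},$$
and let "dist" refer to this norm. By (2.3), replacing $g$ by $p$ or $p'$ gives an equivalent norm. Hence $[u]\asymp\rho\|u\|$ on $L\cup L'$, and
$$\operatorname{dist}(u,L)^2\asymp(p^Tu)^2+\rho^2\|Pu\|^2,\tag{2.9}$$
with the same formula for $L'$. Every symmetric matrix $F$ satisfies
$$|u^TFv|\lesssim\rho^{-1}|F|_\rho\,[u][v].\tag{2.10}$$

Let $\chi$ be the maximum of $\operatorname{dist}(u,L')$ over $u\in L$ with $[u]=1$. Since $\dim L=\dim L'$, this is the sine of the largest principal angle, and it is unchanged when $L$ and $L'$ are interchanged.

By (2.3) there are Euclidean unit vectors $l\in L$ and $l'\in L'$ with $g^Tl\asymp\theta$ and $g^Tl'\asymp\rho$. From $l^T(A'-A)l'=0$ and (2.10) we obtain
$$|\nu|\theta\lesssim\beta.\tag{2.11}$$
Choose a constant $c_*>0$ so small that $\theta\le c_*\rho$ implies $p^Tl'\ge\frac12g^Tl'$.

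*Case 1: $\theta\le c_*\rho$.* Since $A\succeq mpp^T$,
$$m\rho^2\lesssim l'^TAl'=-l'^T(A'-A)l'\lesssim|\nu|\rho^2+\beta\rho .$$
With (2.11), this gives $m\theta\lesssim\beta$.

By (2.9), $\operatorname{dist}(l',L)\gtrsim\rho$, so $\chi\gtrsim1$. Thus there is a Euclidean unit vector $u\in L$ with $u^TM'u\asymp\operatorname{dist}(u,L')^2\gtrsim\rho^2$. As $|g^Tu|\lesssim\theta$,
$$m'\rho^2\lesssim u^TA'u=u^T(A'-A)u\lesssim|\nu|\theta^2+\beta\rho\lesssim\beta\rho .$$
Therefore $m\theta+m'\theta'\lesssim\beta$. Now (2.6) follows from (2.4) and (2.8). Inequality (2.7) follows from $m(\lambda^2D)\le m/\lambda^2$ and its primed version.

*Case 2: $\theta>c_*\rho$.* Here (2.10) and (2.11) give
$$|u^T(A'-A)v|\lesssim(\beta/\rho)[u][v].\tag{2.12}$$
Let $u\in L'$, and let $v$ be its component orthogonal to $L$ in the new inner product. By (2.9),
$$m[v]^2\lesssim m\,v^TMv\le v^TAv=v^TAu=-v^T(A'-A)u\lesssim(\beta/\rho)[v][u].$$
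The same argument applies with the states interchanged, so
$$(m+m')\chi\lesssim\beta/\rho.\tag{2.13}$$

We next compare the data of the two states. By (2.9),
$$|p^Tu|+\rho\|Pu\|\lesssim\chi\rho\|u\|\qquad(u\in L'),\tag{2.14}$$
and likewise with the states interchanged. In particular, $P-P'=P(I-P')-(I-P)P'$ has norm $\lesssim\chi$.

Write $z'-z=u+w$ with $u\in L$ and $w=P(z'-x)$. Then (2.14) gives $\|w\|\lesssim\chi\rho$, and
$$c_3\|z'-z\|^2\le(p'-p)^T(z'-z)=p'^Tu+(p'-p)^Tw\lesssim\chi\rho\|z'-z\| .$$
Hence $\|p'-p\|\lesssim\chi\rho$. Convexity gives
$$D'-D=f(z)-f(z')\le-p^T(z'-x)\lesssim\chi\rho^2,$$
and by symmetry $|D'-D|\lesssim\chi\rho^2$. Taking $\eta=p'-p$ in the definition of $|\cdot|_\rho$, we conclude that
$$|\theta'-\theta|\lesssim\chi\rho,\qquad|M'(\lambda^2D')-M(\lambda^2D)|_\rho\lesssim\chi\rho .\tag{2.15}$$

Write $M_\lambda=M(\lambda^2D)$ and $m_\lambda=m(\lambda^2D)$, and similarly for the second state. There is a vector $u$ with $[u]=1$, orthogonal to $L$ in the new inner product, such that $u^TAu=m_\lambda u^TM_\lambda u$. By (2.9), $u^TM_\lambda u\gtrsim\lambda^2$. Since $A'\succeq m'_\lambda M'_\lambda$, relations (2.10), (2.12), (2.13) and (2.15) give
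$$(m'_\lambda-m_\lambda)\,u^TM_\lambda u\le u^T(A'-A)u+m'_\lambda u^T(M_\lambda-M'_\lambda)u\lesssim\frac\beta\rho+\frac{m'\chi}{\lambda^2}\lesssim\frac{\beta}{\rho\lambda^2}.$$
By symmetry, $|m'_\lambda-m_\lambda|\lesssim\beta/(\rho\lambda^4)$. Together with (2.13) and (2.15), this proves (2.7). Finally,
$$E^\flat=E+(m'-m)(gg^T-M')+m(M-M'),$$
and each of the three terms has $|\cdot|_\rho$ norm $\lesssim\beta$. ∎

We must also control what happens when $x$ moves downhill in $x+L$. The induction needs a quantitative decrease, which we measure by
$$G(x,A)=\sup_{0<r\le\gamma}\ \frac1r\min\{u^TAu:\ g^Tu=1,\ \|u\|\le1/r\}\ \ge0 .$$
The minimum is zero if $r\le\|(I-P)g\|$, because a vector of $L$ is then feasible. For all other $r$ we have $r\gtrsim\theta$, so $G$ is finite, and every feasible $u$ satisfies $u^TMu\lesssim1$. Hence, for $j<n$,
$$G(x,A)\le G(x,A^\flat)+C_1m/\theta .\tag{2.16}$$

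Next, $\|M\|\asymp\|p\|^2+D\asymp1$ by (2.3) and $\|g\|\ge\gamma$. It follows that
$$\|A\|\asymp\|A^\flat\|+m.\tag{2.17}$$

We also have, with $C_2$ independent of $\Lambda\ge1$,
$$m(D/\Lambda^2)/\theta\le C_2\big(G(x,A)+\Lambda^2\|A\|\big).\tag{2.18}$$
To see this, let $r=2\|g-p\|\asymp\theta$. If $r\le\gamma$, every feasible $u$ has $p^Tu\ge\frac12$, and hence $u^TAu\ge m(D/\Lambda^2)/4$. If $r>\gamma$, then $\theta\gtrsim1$, and we use $m(D/\Lambda^2)\le\Lambda^2m$ and (2.17).

**Lemma 2.2.** *For each $j=1,\dots,n$ there is a function $V(x,L,A)$ on the states of order $j$, depending on $x$ only through $x+L$ and $f(x)$, with the following properties.*

(a) $V(x,L,A)\asymp\|A\|$.

(b) *If two states of order $j$ at the same point satisfy (2.5), then*
$$|V(x,L',A')-V(x,L,A)-\nu|\lesssim\beta.$$

(c) *There are constants $c,C>0$ such that, whenever $\tilde x\in(x+L)\cap\Omega_0$ and $\Delta=f(x)-f(\tilde x)\in(0,D/2]$,*
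$$V(x,L,A)-V(\tilde x,L,A)\ge\Delta\big(c\,G(x,A)-C\|A\|\big).$$

**Proof.** We use downward induction on $j$. For $j=n$ we have $A=0$, and we take $V=0$. Property (b) holds because $|\nu|\gamma^2\le\|E\|\lesssim\beta$. The other properties are trivial.

Let $j<n$, and suppose that $V$ has been defined for order $j+1$. With constants $K>0$ and $\Lambda\ge1$ to be chosen, put
$$V(x,L,A)=V(x,L^\flat,A^\flat)+m+K\Psi(D),\tag{2.19}$$
where
$$\Psi(D)=\int_{D/\Lambda^2}^D\frac{m(r)}{\sqrt r}\,dr=2\theta\int_{1/\Lambda}^1m(\lambda^2D)\,d\lambda .$$
All terms depend on $x$ only through $x+L$ and $f(x)$. For any fixed $K$ and $\Lambda$, property (a) follows from (2.17) and $0\le\Psi\le2\Lambda^2\theta m$. Property (b) follows from Lemma 2.1 and the induction hypothesis, since passing to order $j+1$ does not decrease $\rho$.

It remains to choose $K$ and $\Lambda$ so that (c) holds. The states $(x,L,A)$ and $(\tilde x,L,A)$ have the same $p$, $P$ and function $m(\cdot)$. Let $\tilde D=D-\Delta$ and $\tilde m=m(\tilde D)$. The two monotonicity properties of $m(\cdot)$ give
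$$0\le\tilde m-m\le2m\Delta/D,\qquad0\le mD-\tilde m\tilde D\le m\Delta .$$
With $\tilde g=\nabla f(\tilde x)$, write
$$\tilde A^\flat-A^\flat=-(\tilde m-m)pp^T+(mD-\tilde m\tilde D)P=-(\tilde m-m)\tilde g\tilde g^T+E .$$
By (2.4) at $\tilde x$, and since $\tilde\theta\asymp\theta$, we have $|E|_{\tilde\theta}\lesssim m\Delta/\theta$. Property (b) for order $j+1$ therefore yields
$$V(\tilde x,\tilde L^\flat,\tilde A^\flat)+\tilde m\le V(\tilde x,L^\flat,A^\flat)+m+C_0m\Delta/\theta.\tag{2.20}$$
Property (c) for order $j+1$ yields
$$V(x,L^\flat,A^\flat)-V(\tilde x,L^\flat,A^\flat)\ge\Delta\big(c_0G(x,A^\flat)-C\|A\|\big).\tag{2.21}$$
The constants $c_0$ and $C_0$ do not depend on the present $K$ and $\Lambda$. Moreover,
$$\Psi(D)-\Psi(\tilde D)=\int_{\tilde D}^D\Big(m(r)-\frac{m(r/\Lambda^2)}\Lambda\Big)\frac{dr}{\sqrt r}\ge\frac\Delta\theta\Big(m-\frac3\Lambda m(D/\Lambda^2)\Big).\tag{2.22}$$

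Take $K=C_0+c_0C_1$. Combining (2.19)–(2.22) with (2.16) and (2.18), we obtain
$$\frac{V(x,L,A)-V(\tilde x,L,A)}\Delta\ge\Big(c_0-\frac{3KC_2}\Lambda\Big)G(x,A)-(C+3KC_2\Lambda)\|A\| .$$
The choice $\Lambda=\max(1,6KC_2/c_0)$ proves (c). ∎

We can now bound $B_k$ in terms of the errors $e_k$, rather than the lengths of the steps.

**Lemma 2.3.** *If a run of Algorithm 1.1 has $f(x_N)>\bar f$, then*
$$\|B_N\|\lesssim1+\sum_{k<N}\Big(\|B_k\|(e_k+\Delta_k)+\frac1{t_{k+1}}\Big).\tag{2.23}$$

**Proof.** Both sides depend continuously on $\alpha_1,\dots,\alpha_{N-1}$. The inequalities $f(x_1)>\cdots>f(x_N)>\bar f$ survive small changes of these numbers, and at each iteration only one step length is exact. We may therefore assume that $e_k>0$ for all $k<N$.

Let $L_k=\operatorname{span}\{d_k\}$ and $\Phi_k=\mu_k+V(x_k,L_k,A_k)$. By Lemma 2.2(a), $\Phi_k\asymp\|B_k\|$.

Since $e_k>0$, we can descend along the search line from the level $f(x_k)$ to the level $f(x_{k+1})$ in finitely many moves, each of which at most halves $D$. On this line $V(\cdot,L_k,A_k)$ depends only on the level. Hence Lemma 2.2(c) gives
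$$V(x_{k+1},L_k,A_k)\le V(x_k,L_k,A_k)+C\|B_k\|\Delta_k .$$

Now compare the states $(x_{k+1},L_k,A_k)$ and $(x_{k+1},L_{k+1},A_{k+1})$. By (2.3), $\rho\asymp\max(e_k,t_{k+1})$. Therefore (2.2) gives $|E_k|_\rho\lesssim\mu_ke_k+1/t_{k+1}$. From (2.1), Lemma 2.2(b) and $\mu_k\lesssim\|B_k\|$ we obtain
$$\Phi_{k+1}-\Phi_k\lesssim\|B_k\|(e_k+\Delta_k)+1/t_{k+1}.$$
Summation proves the lemma. ∎

For $j\ge0$, let
$$I_j=\{k:2^j\le k<2^{j+1}\},\qquad R_j=\Big(2^j\sum_{k\in I_j}e_k^2\Big)^{1/2}.$$

**Lemma 2.4.** *Suppose that an infinite run does not converge to $x^*$ and that $\sum e_k^2<\infty$. Then*
$$\liminf_{J\to\infty}\frac1J\sum_{j<J}R_j>0.\tag{2.24}$$

**Proof.** Choose $\bar f$ strictly between $f(x^*)$ and $\lim f(x_k)$. In this proof the constants may also depend on $\sum t_k^2$, which is finite by (1.10). Define the increasing sequence
$$U_k=1+\sum_{i<k}\Big(\|B_i\|(e_i+\Delta_i)+\frac1{t_i}\Big).$$
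Hölder's inequality gives $k^3\le(\sum_{i\le k}1/t_i)^2\sum_{i\le k}t_i^2$, so
$$U_k\gtrsim k^{3/2}.\tag{2.25}$$

By (1.2) and (1.9), $\|B_{k+1}\|\lesssim1+\|B_k\|$. Together with Lemma 2.3 for $N=k-1$, this gives $\|B_k\|+\|B_{k+1}\|\lesssim U_k$. Hence $\mu_k+\mu_{k+1}\lesssim U_k$, and
$$\log\frac{U_{k+1}}{U_k}\lesssim e_k+\Delta_k+\frac1{t_kU_k}.\tag{2.26}$$

For $a\le b$, summation by parts gives
$$\sum_{k=a}^b\frac{\mu_{k+1}-\mu_k}{U_k^2}\le\frac{\mu_{b+1}}{U_b^2}+\sum_{k=a}^{b-1}\mu_{k+1}\Big(\frac1{U_k^2}-\frac1{U_{k+1}^2}\Big)\lesssim\frac1{U_b}+\sum_{k=a}^{b-1}\Big(\frac1{U_k}-\frac1{U_{k+1}}\Big)=\frac1{U_a}.$$
We apply the Cauchy–Schwarz inequality with weights $h_k$, as in Lemma 2.4 of ref. [11]. Using (1.11), (1.12) and (2.25), we get
$$\sum_{k\in I_j}\frac1{t_kU_k}\le\Big(\sum_{k\in I_j}h_k\Big)^{1/2}\Big(\sum_{k\in I_j}\frac1{h_kt_k^2U_k^2}\Big)^{1/2}\lesssim2^{j/2}\Big(\frac1{U_{2^j}}+\sum_{k\in I_j}e_k^2\Big)^{1/2}\lesssim2^{-j/4}+R_j .$$
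Also $\sum_{k\in I_j}e_k\le R_j$. Summing (2.26) therefore gives $\log U_{2^J}\lesssim1+\sum_{j<J}R_j$. Comparison with (2.25) proves (2.24). ∎

**Theorem 2.1.** *Let Assumption 1.1 hold. If an infinite run of Algorithm 1.1 satisfies*
$$\sum_{k\le N}k\,e_k^2=o(\log N),$$
*then $x_k\to x^*$. In particular, this is the case if $e_k=o(1/k)$.*

**Proof.** The hypothesis gives $\sum_{j<J}R_j^2=o(J)$. Hence $\sum e_k^2=\sum2^{-j}R_j^2<\infty$, and $\sum_{j<J}R_j=o(J)$ by the Cauchy–Schwarz inequality. The conclusion follows from Lemma 2.4. ∎

**Theorem 2.2.** *Let Assumption 1.1 hold, and let the line searches satisfy (1.5) with tolerances satisfying (1.7). Then Algorithm 1.1 stops at $x^*$, or its iterates converge to $x^*$.*

**Proof.** Suppose that the conclusion fails. Condition (1.7) forces $\sigma_k\to0$, because otherwise $S_k$ grows linearly. By (1.5) and (1.10), both $\sum t_k^2$ and $\sum e_k^2$ are finite. Put
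$$w_j=2^j\sigma_{2^j}^2,\qquad b_j=\Big(\sum_{k\in I_j}t_k^2\Big)^{1/2},\qquad W_J=\sum_{j\le J}w_j,\qquad X_J=\sum_{j\le J}\sqrt{w_j}\,b_j .$$
Since $R_j\le\sqrt{w_j}\,b_j$, Lemma 2.4 gives $\liminf X_J/J>0$. As $X_J^2\le W_J\sum b_j^2$, it follows that $W_J\to\infty$.

The weighted Hardy inequality [4, Chapter IX] states that, for positive $w_j$ and nonnegative $a_j$,
$$\sum_Jw_J\Big(W_J^{-1}\sum_{j\le J}w_ja_j\Big)^2\le4\sum_jw_ja_j^2 .$$
With $a_j=b_j/\sqrt{w_j}$ it yields $\sum J^2w_J/W_J^2<\infty$.

Because $\sigma_k$ is nonincreasing, we have $w_i\le2w_{i-1}$, and hence $W_i\le3W_{i-1}$. Thus
$$\sum_{J\ge0}\frac{J+1}{W_J}=\sum_{J\ge0}(J+1)\sum_{i>J}\frac{w_i}{W_iW_{i-1}}\le3\sum_{i\ge1}\frac{i^2w_i}{W_i^2}<\infty .$$
Monotonicity also gives $S_k\ge W_J/2$ for $k\in I_J$. So the terms of (1.7) with $k\in I_J$ add up to at most $2(J+1)/W_J$. The series in (1.7) is therefore finite, which is a contradiction. ∎

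## 3 Convergence to a nonstationary point

We now show that Theorem 2.2 is exact. Three ideas are taken from ref. [6]: the use of two-step cycles, the perturbation of $\frac12\|x\|^2$ by functions with disjoint supports, and the separation of those supports through the decrease of $\|x_k\|$.

Our cycles consist of a long step and a short one. The short step is tuned so that the next long step has a prescribed length and a prescribed sense of rotation. This freedom allows general tolerances and makes the iterates converge.

**Lemma 3.1.** *Let $0<c_1<\frac12$, and let $\varepsilon>0$ be sufficiently small, depending only on $c_1$. Let $\tau_i$ and $\delta_i$ be positive nonincreasing sequences such that*
$$\tau_1\le\varepsilon,\qquad\sum\delta_i^2\le\varepsilon^2,\qquad\delta_{i+1}\ge\delta_i-\delta_i^2,\qquad\frac{\sum_{l\le i}\tau_l\delta_l}{\log(i/\tau_i)}\to\infty.\tag{3.1}$$
*Then there are $f\in C^2(\mathbb R^2)$ with $\sup\|\nabla^2f-I\|=O(\varepsilon)$ and a run of Algorithm 1.1 such that (1.6) holds at every step,*
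$$e_k\le\tau_it_k\quad\text{and}\quad e_k\le\tau_i\delta_i\qquad(k=2i-1,\ 2i),\tag{3.2}$$
*and $x_k\to\bar x$ with $\nabla f(\bar x)\ne0$.*

**Proof.** All implied constants in this proof are absolute.

*Parameters.* From (3.1), $1/\delta_i\le1/\delta_1+2i$, so $\sum\delta_i=\infty$. Choose a nonincreasing sequence $\omega_i\to0$ with $\delta_i\le\omega_i\le\varepsilon$ that decreases so slowly that
$$\omega_i^2\sum_{l\le i}\tau_l\delta_l\Big/\log(i/\tau_i)\to\infty.\tag{3.3}$$

Divide the indices into consecutive *groups*, each consisting of three consecutive blocks. If a group starts at $i_0$, each of its blocks ends as soon as the sum of $\delta_i$ over the block reaches $\omega_{i_0}$. Raise $\omega_i$ to $\omega_{i_0}$ throughout the group. This preserves the stated properties of $\omega_i$, and the sum over each block of the group containing $i$ lies in $[\omega_i,2\omega_i]$.

Choose signs $\varsigma_i=\pm1$ that are constant on each group. On the group starting at $i_0$, take the sign opposite to that of $\sum_{l<i_0}\varsigma_l\delta_l$, or either sign if this sum is zero. The sums of $\delta_i$ over the groups tend to zero and have infinite total. Hence
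$$\sum_{l\le i}\varsigma_l\delta_l\to0.\tag{3.4}$$

Put $w_i=\tau_i\delta_i$ and $\kappa_i=\omega_i^2w_i$. Let $\lambda_i=\kappa_i$ in the middle block of each group, and $\lambda_i=0$ elsewhere. By monotonicity, the sum of $\kappa_i$ over the two blocks following a middle block is at most four times the sum over that middle block. Thus
$$\sum_{l\le i}\kappa_l\le1+5\sum_{l\le i}\lambda_l .$$
Since $\kappa_i\ge\tau_i\delta_i^3$, relation (3.3) implies that $\sum_{l<i}\lambda_l/\log(1/\kappa_i)\to\infty$. We can therefore choose $q_1>0$ with
$$2q_1\exp\Big(-\frac12\sum_{l<i}\lambda_l\Big)\le\kappa_i^4\qquad\text{for all }i.\tag{3.5}$$

*The data.* We first prescribe points $a_i=x_{2i-1}$ and $b_i=x_{2i}$, together with function values and gradients. The value at $x_k$ is $\frac12\|x_k\|^2$. The gradient at $a_i$ is $a_i$, and the gradient at $b_i$ is $b_i+\lambda_in_i$ for a unit vector $n_i$. We maintain the properties
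$$\tfrac32\le\|a_i\|\le2,\qquad t_{2i-1}=\delta_i,\qquad q_{2i-1}\le\kappa_i^4,\tag{3.6}$$
with $d_{2i-1}$ turning about the origin in the sense $\varsigma_i$.

To start, take $\|a_1\|=2$ and a unit vector $u_1$ with $a_1^Tu_1=-\delta_1$ that turns in the sense $\varsigma_1$. The matrix $B_1=a_1a_1^T/q_1+I-u_1u_1^T$ is positive definite, and it gives $d_1=(q_1/\delta_1)u_1$ and $a_1^TH_1a_1=q_1$.

Suppose that (3.6) holds, and drop the index $i$. Let $u=d_{2i-1}/\|d_{2i-1}\|$, and define the unit vector $n\perp u$ by
$$a=-\delta u+\rho n,\qquad1\le\rho\le2.$$

*The long step.* Take $b=-wu+\rho n$. Then $s_{2i-1}=(\delta-w)u$ and $y_{2i-1}=(\delta-w)u+\lambda n$. We have $e_{2i-1}=w$, so (3.2) holds. The decrease in value is $\frac12(1+\tau)|a^Ts_{2i-1}|$, so (1.6) holds.

In two dimensions, the first two terms of (1.3) form a rank one matrix that annihilates $y_{2i-1}$. Hence
$$H_{2i}=Qpp^T+uu^T,\qquad p=\frac1{\hat\rho}\Big(n-\frac\lambda{\delta-w}u\Big),\qquad\hat\rho=\rho+\frac\lambda{1-\tau}.$$
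Here $p^Ta=p^Tg_{2i}=1$, and consequently $0<Q\le q_{2i-1}$. The next direction is $d_{2i}=wu-Qp$. Put $\zeta=Q/w^2\le\kappa^2$. Then
$$v=d_{2i}/\|d_{2i}\|=u+O(\zeta w).$$

*The short step.* Let $\xi_0=8Q/\delta_{i+1}=O(\zeta\tau w)$. For $|\xi|\le\xi_0$, consider the next point
$$a'=b+s,\qquad s=(-b^Tv-\xi)v.$$
The gradient difference is $y=s-\lambda n$, and $a'^Tv=-\xi$. The three numbers $-b^Tv$, $-g_{2i}^Tv$ and $\|s\|$ all equal $w(1+O(\zeta))$. Therefore
$$a'=\rho n+O(\zeta w),\qquad s^Ty=w^2(1+O(\zeta)),\qquad\|b\|^2-\|a'\|^2=w^2(1+O(\zeta)).\tag{3.7}$$
In particular the step length is positive. Since $e_{2i}=|\xi|$, condition (3.2) holds. The decrease in value is $(\frac12+O(\zeta))|g_{2i}^Ts|$, so (1.6) holds too. From (1.3) and (3.7),
$$q_{2i+1}\le a'^TH_{2i}a'+\frac{(s^Ta')^2}{s^Ty}=Q\Big(\frac{\rho^2}{\hat\rho^2}+O(\zeta)\Big)\le Q\exp\Big(-\frac\lambda2+O(\kappa^2)\Big)\le2Q.\tag{3.8}$$

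We now choose $\xi$. As before,
$$H_{2i+1}=Q'p'p'^T+\frac{ss^T}{s^Ty},\qquad p'^Ty=0,\quad p'^Ta'=1,\quad0<Q'\le q_{2i+1}.$$
Since $y/w$ is close to $u$ and $a'$ is close to $\rho n$, we have $\|p'\|\le2$. Moreover,
$$d_{2i+1}=-Q'p'+\xi\frac{\|s\|^2}{s^Ty}v,\qquad t_{2i+1}=\frac{q_{2i+1}}{\|d_{2i+1}\|}.$$
At $\xi=0$ we have $t_{2i+1}=1/\|p'\|\ge\frac12$. At $\xi=\pm\xi_0$ we have $\|d_{2i+1}\|\ge\xi_0/2-4Q>2Q/\delta_{i+1}$, so $t_{2i+1}<\delta_{i+1}$.

By continuity, the equation $t_{2i+1}=\delta_{i+1}$ has a root $\xi$ of each sign. At such a root $\|Q'p'\|\le2\delta_{i+1}\|d_{2i+1}\|$, and hence
$$d_{2i+1}/\|d_{2i+1}\|=\operatorname{sign}(\xi)\,u+O(\delta).$$
We select the root that gives the sense $\varsigma_{i+1}$, and set $a_{i+1}=a'$.

The norms of the iterates decrease, and
$$\|a_i\|^2-\|a_{i+1}\|^2\asymp\delta_i^2.\tag{3.9}$$
For small $\varepsilon$, relations (3.1), (3.5), (3.8) and (3.9) give (3.6) for $i+1$. The data are thus defined for all $i$.

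*Convergence of the iterates.* By (3.7), the polar angle changes from $a_i$ to $a_{i+1}$ by $\varsigma_i\delta_i/\|a_i\|+O(\delta_i^2)$. The sequence $1/\|a_i\|$ is monotone and bounded, so (3.4) and Abel's test show that the angle converges. Since $b_i-a_i\to0$, we have $x_k\to\bar x$ with $\|\bar x\|\ge\frac32$.

*Separation.* We claim that, if $i$ lies in a middle block, then
$$\|b_i-x_k\|\gtrsim\omega_iw_i\qquad(k\ne2i).\tag{3.10}$$
Within the group of $i$, the polar angle is monotone and changes by $O(\varepsilon)$ in total. The two steps adjacent to $b_i$ turn through angles $\gtrsim w_i$. This proves (3.10) for iterates of the same group.

For the other iterates we compare norms. By (3.9), it suffices to show that $\sum\delta_l^2\gtrsim\omega_i\delta_i$ over the indices $l<i$ of the group, and also over its indices $l>i$. On each of these two sets $\sum\delta_l\ge\omega_i$. This settles the first set, where $\delta_l\ge\delta_i$. It also settles the second, unless $\delta_j<\delta_i/2$ for some $j$ in the group. In that case (3.1) gives
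$$\sum_{i<l<j}\delta_l^2\ge\delta_{i+1}-\delta_j\ge\delta_i/4 .$$
So (3.10) holds.

*The function.* Let $r_i=c\,\omega_iw_i$ with a small absolute constant $c>0$. By (3.10), the closed balls of radius $r_i$ about those $b_i$ for which $\lambda_i>0$ are pairwise disjoint, and each contains no iterate except its centre. Let $\varphi$ be smooth, supported in the unit ball, and equal to one near zero. Define
$$f(x)=\frac12\|x\|^2+\sum_i\lambda_i\,n_i^T(x-b_i)\,\varphi\Big(\frac{x-b_i}{r_i}\Big).$$
The $i$th term has $C^2$ norm $O(\lambda_i/r_i)=O(\omega_i)$. As the supports are disjoint and $\omega_i\to0$, the series converges in $C^2$, and $\|\nabla^2f-I\|=O(\varepsilon)$.

The function has the prescribed values and gradients, so our sequence is a run of Algorithm 1.1. Finally, $\nabla f(\bar x)=\lim a_i=\bar x\ne0$. ∎

**Theorem 3.1.** *Let $n\ge2$, $0<c_1<\frac12$ and $0<\varepsilon_0<1$. Consider either of the following line search requirements:*

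(i) *condition (1.5), with tolerances for which the series in (1.7) is finite;*

(ii) *$e_k\le c_2t_k$ and $e_k\le\gamma_k/k$, where $0<c_2<1$ and $\gamma_k$ is a positive sequence tending to infinity.*

*Then there are $f\in C^2(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\varepsilon_0$ everywhere and a run of Algorithm 1.1 that satisfies this requirement and (1.6) at every step, and whose iterates converge to a point where $\nabla f\neq0$.*

**Proof.** It suffices to treat $n=2$. For larger $n$, add half the squared norm of the remaining variables to $f$, start these variables at zero, and take $B_1$ block diagonal. We construct sequences satisfying (3.1) with $\varepsilon$ small.

(i) Let $\tau_i=\varepsilon\sigma_{2i}$ and $T_i=\sum_{l\le i}\tau_l^2$. Since $S_i\le\sigma_1^2+2T_i/\varepsilon^2$, the ratio $S_i/T_i$ is bounded, and so $\sum(1+\log i)/(iT_i)<\infty$. Choose a positive nondecreasing sequence $\beta_l\to\infty$ for which
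$$Z=\sum_l\frac{\beta_l^2(1+\log l)}{lT_l}<\infty .$$
By scaling $\beta_l$, we can make $Z$ as small as we wish. Define the nonincreasing sequence
$$\bar\delta_i=\tau_i\sum_{l\ge i}\frac{\beta_l}{lT_l}.$$
Interchanging summations gives
$$\sum_i\bar\delta_i^2=\sum_{l,j}\frac{\beta_l\beta_j}{l\,j\,T_{\max(l,j)}}\le2Z .$$
For $l\le i+\tau_i^{-2}$ we have $T_l\le T_i+1$. Hence
$$\sum_{l\le i}\tau_l\bar\delta_l=\sum_l\frac{\beta_lT_{\min(i,l)}}{lT_l}\ge\frac{T_1}{1+T_1}\sum_{l\le i+\tau_i^{-2}}\frac{\beta_l}l .$$
Because $\beta_l\to\infty$, the last expression divided by $\log(i/\tau_i)$ tends to infinity.

Now let $\delta_1=\bar\delta_1$ and $\delta_{i+1}=\max(\bar\delta_{i+1},\delta_i-\delta_i^2)$. This sequence is nonincreasing and dominates $\bar\delta_i$. Whenever the second entry of the maximum is used, $\delta_{i+1}^2\le\delta_i^2=\delta_i-\delta_{i+1}$. Thus
$$\sum\delta_i^2\le2Z+\sqrt{2Z}\le\varepsilon^2$$
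for small $Z$. So (3.1) holds, and (3.2) implies (1.5).

(ii) Take $\varepsilon\le c_2$. Choose a positive nondecreasing sequence $\beta_i\to\infty$ such that $\beta_1\le\varepsilon$, $\beta_i\le\frac12\min(\gamma_{2i-1},\gamma_{2i})$, and $\tau_i=\beta_ii^{-1/3}$ is nonincreasing. Let $\delta_i=(i+i_0)^{-2/3}$ with $i_0$ large. Then (3.1) holds, and $\tau_i\delta_i\le\beta_i/i\le\gamma_k/k$ for $k=2i-1,2i$. So (3.2) gives the requirement. ∎

Theorems 2.2 and 3.1 together give the criterion announced in Section 1.

**Corollary 3.1.** *Let $n\ge2$ and $1>\sigma_1\ge\sigma_2\ge\cdots>0$. The following statements are equivalent.*

(a) *For every uniformly convex $f\in C^2(\mathbb R^n)$ and all initial data, every run of Algorithm 1.1 satisfying (1.5) stops at the minimizer or converges to it.*

(b) $\displaystyle\sum_{k=1}^\infty\frac{\log k}{k(\sigma_1^2+\cdots+\sigma_k^2)}=\infty$.

*The equivalence remains true if the runs in (a) are also required to satisfy (1.6) with a fixed $c_1\in(0,\frac12)$.*

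## 4 Discussion

For nonincreasing prescribed tolerances, Corollary 3.1 determines exactly how far Powell's theorem on exact line searches extends on uniformly convex $C^2$ functions. The answer is the same in all dimensions $n\ge2$, and it does not improve when the Hessian is uniformly close to the identity.

If $\sigma_k$ is proportional to $k^{-a}$ with $a\ge0$, convergence is guaranteed precisely when $a\ge\frac12$. On a finer scale, if $\sigma_k^2=k^{-1}\log k\,(\log\log k)^b$ for large $k$, it is guaranteed precisely when $b\le1$. For absolute errors, $e_k=o(1/k)$ is sufficient, while no bound $e_k\le\gamma_k/k$ with $\gamma_k\to\infty$ is sufficient.

The convergence theorems give no rate, and the constants in Lemma 2.2 depend on the dimension. The failing runs use specially chosen initial data and step lengths. Their objective functions are infinitely differentiable away from $\bar x$, but at $\bar x$ we obtain only continuity of the Hessian. Necessity of (1.7) is therefore not claimed for smoother classes. For $n=2$, Wolfe searches and locally Lipschitz Hessians, it is false by ref. [6].

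We have not decided whether $\sum e_k<\infty$ alone implies convergence. Theorem 2.1 shows that it does when the errors have a nonincreasing summable majorant, since they are then $o(1/k)$. Without that restriction, such a result would contain both Powell's theorem for uniformly convex functions and Yuan's theorem on paths of finite length.
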